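# Gaps Between Representable Hierarchical Clustering Methods for Asymmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We order the admissible, scale preserving, representable hierarchical clustering methods by how early they merge nodes, and ask when one method of this class is immediately followed by another. A finitely representable method never is: every countable partial order embeds between it and any larger method of the class. Gaps nevertheless occur in every nontrivial interval, and we show that the lower method of a gap is always P-hard. If the upper method runs in polynomial time, then deciding whether the lower one forms a single cluster is P-complete or coNP-complete, and both cases occur. It follows that the methods of the class that are computable in NC are densely ordered if and only if NC ≠ P.

## 1 Introduction

A network with asymmetric dissimilarities can be clustered in many reasonable ways, and the axiomatic theory of clustering tries to chart them. For metric spaces, a few axioms single out one hierarchical method [2]. For asymmetric networks, they leave a range of admissible methods, with reciprocal and nonreciprocal clustering at its ends [5]. Adapting a notion from [3], Carlsson, Mémoli, Ribeiro, and Segarra [4] generate methods from model networks, called representers, and identify the representers that yield admissible and scale preserving methods. We call these methods *structural*. Their main examples, the cyclic methods, form a ladder that climbs from reciprocal toward nonreciprocal clustering. Later work characterizes representability through robustness [6] and compares the functors defined by different collections of representers [14].

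It does not seem to have been asked whether this range can be climbed one step at a time. Is there a mildest relaxation of reciprocal clustering? Does a cyclic method have an immediate successor, or an immediate predecessor?

We answer these questions within the class of structural methods. In Sect. 3 we determine which order relations new finitely representable methods can bear to finitely many given ones [cf. Theorem 1]. In particular, no finitely representable method has an immediate successor. In Sect. 4 we turn to arbitrary collections of representers, where gaps do exist. Each gap is governed by one finite digraph (Sect. 4.1), which forces its lower method to be P-hard [cf. Theorem 2]. Every cyclic method of order at least three has a unique immediate predecessor, and that predecessor is coNP-hard (Sect. 4.3).

The closest results on order concern the existence of graph homomorphisms: density [17], the description of gaps by dualities [15], and the universality of intervals [8]. They do not apply directly, since here every digraph maps to every other one, and what matters is whether the images connect the target. The form of the question in Theorem 1 is borrowed from computability theory [16]. Section 4 uses ideas from constraint satisfaction, which are credited in Remark 2.

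## 2 Preliminaries

A network $N=(X,A_X)$ is a finite set with a nonnegative, possibly asymmetric, dissimilarity function that vanishes exactly on the diagonal. A hierarchical clustering method $\mathcal H$ assigns to it an ultrametric $u_X$, whose value $u_X(x,x')$ is the resolution at which $x$ and $x'$ first share a cluster.

### 2.1 Structural Methods

All digraphs are finite and have a loop at every node. We write $x\to y$ for an arc, and $x\leftrightarrow y$ when both arcs are present. Subsets carry the induced arcs. A *map* between digraphs is a function that preserves arcs. At resolution $\delta$, a network defines the digraph with arcs $x\to y$ whenever $A_X(x,y)\le\delta$. Every digraph arises in this way at $\delta=1$, from a network with dissimilarities 1 and 2.

Let $\Omega$ be a nonempty collection of strongly connected digraphs, each with at least two nodes. Link two nodes of a digraph $G$ if both lie in the image of a map $\omega\to G$ with $\omega\in\Omega$. The *clusters* of $G$ are the classes of the equivalence relation that these links generate. The *structural method* $\mathcal H^\Omega$ sets $u_X(x,x')\le\delta$ exactly when $x$ and $x'$ share a cluster in the digraph at resolution $\delta$. The members of $\Omega$ are its *representers*.

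By [4, Theorem 2], the structural methods are precisely the representable methods that are admissible and scale preserving. Our proofs use only the definition above. The directed cycle $\mathcal C_t$ represents the $t$th cyclic method. Reciprocal clustering is $\mathcal H^{\mathrm R}=\mathcal H^{\mathcal C_2}$, and nonreciprocal clustering $\mathcal H^{\mathrm{NR}}$ is represented by all the cycles together.

### 2.2 The Order Among Structural Methods

We say that $\mathcal H$ *merges* $G$ if $G$ is a single $\mathcal H$-cluster. We write $\mathcal H\preceq\mathcal H'$ if, in every digraph, each $\mathcal H$-cluster lies in an $\mathcal H'$-cluster. Equivalently, $u_X\ge u'_X$ on every network. The following facts are elementary; see [14] for related statements.

**Lemma 1** *Let $\mathcal H=\mathcal H^\Omega$ and $\mathcal H'$ be structural methods.*

*(a) Every map sends each $\mathcal H$-cluster into an $\mathcal H$-cluster.*

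*(b) Each $\mathcal H$-cluster is strongly connected and is merged by $\mathcal H$.*

*(c) If $x\leftrightarrow y$, then $x$ and $y$ share an $\mathcal H$-cluster.*

*(d) $\mathcal H\preceq\mathcal H'$ if and only if $\mathcal H'$ merges every member of $\Omega$.*

*Proof* For (a), compose maps. For (b), note that the image of a representer is strongly connected and lies in one cluster. For (c), any function from a representer onto $\{x,y\}$ is a map. In (d), necessity holds because $\mathcal H$ merges its own representers, and sufficiency follows from (a). ∎

Thus a structural method is determined by the digraphs that it merges. The least upper bound of $\mathcal H^\Omega$ and $\mathcal H^{\Omega'}$ is their *join* $\mathcal H^\Omega\vee\mathcal H^{\Omega'}=\mathcal H^{\Omega\cup\Omega'}$, and likewise for larger families. The empty join is $\mathcal H^{\mathrm R}$. We call a structural method *finitely representable* if $\Omega$ can be chosen finite.

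*Remark 1* In [4], a finite representation may use weighted representers. For a structural method this makes no difference. If those representers have at most $m$ nodes, then the images that link the clusters of a digraph are merged digraphs with at most $m$ nodes, and these represent the method too.

## 3 Finitely Representable Methods

Suppose that we have finitely many methods and want new ones in prescribed positions relative to them. A method that lies above some of the old ones must lie above their join. This is the only obstruction.

**Theorem 1** *Let $P$ be a finite set of finitely representable structural methods, and let $(Q,\le)$ be a countable partially ordered set containing $(P,\preceq)$ as an ordered subset. For $x\in Q$, put $P_x=\{a\in P: a\le x\}$. The following are equivalent.*

*(i) There are finitely representable structural methods $\mathcal H_x$, $x\in Q$, with $\mathcal H_a=a$ for $a\in P$, such that $\mathcal H_x\preceq\mathcal H_y$ if and only if $x\le y$.*

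*(ii) For all $x\in Q$ and $a\in P$, if $a\preceq\bigvee P_x$, then $a\in P_x$.*

*When they hold and $n$ is given, one can also require that each $\mathcal H_x$ agree with $\bigvee P_x$ on all networks with at most $n$ nodes.*

The proof needs representers that change a method in a controlled way and have no effect on small networks.

**Lemma 2** *Let $\mathcal H,\mathcal H_1,\dots,\mathcal H_k$ be structural methods, where $k\ge1$, $\mathcal H$ is finitely representable, and $\mathcal H_i\not\preceq\mathcal H$ for all $i$. For every $n\ge 1$ there is a strongly connected digraph $\gamma$ such that*

*(a) every $\mathcal H_i$ merges $\gamma$;*

*(b) $\mathcal H$ does not merge $\gamma$;*

*(c) adding $\gamma$ to the representers of any structural method changes no cluster of any digraph with at most $n$ nodes.*

*Proof* Let the representers of $\mathcal H$ have at most $m$ nodes. For $1\le i\le k$, choose $G_i$ merged by $\mathcal H_i$ but not by $\mathcal H$. Color one of its $\mathcal H$-clusters red and the others blue. Let $G_0$ have nodes $0,1,\dots,2n$ and arcs $j\to j'$ for $j\le j'$. Color its even nodes red and its odd nodes blue. The clusters of $G_0$ are singletons, so in every $G_i$ the $\mathcal H$-clusters are monochromatic.

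To form $\gamma$, take the disjoint union of $G_0,\dots,G_k$ and add a red hub and a blue hub. Join each node of the union to the hub of its color by its own bidirectional path with $m$ links, and give the path that color. Each color class is then connected by bidirectional arcs.

For $i\ge1$, the method $\mathcal H_i$ merges $G_i$, which meets both color classes. This proves (a), and shows that $\gamma$ is strongly connected.

The image in $\gamma$ of a representer of $\mathcal H$ is connected and has at most $m$ nodes. If it contains a hub, it reaches no $G_i$ and is monochromatic. Otherwise it lies in one $G_i$ together with the attached paths. Collapsing these paths is a color preserving map onto $G_i$, and after the collapse the image lies in an $\mathcal H$-cluster of $G_i$. So the image is again monochromatic, which proves (b).

Finally, let $\phi$ map $\gamma$ to a digraph with at most $n$ nodes. Two of the $n+1$ even nodes of $G_0$, say $j<j'$, have the same image. From $j\to j+1\to j'$ we get $\phi(j)\leftrightarrow\phi(j+1)$. Hence the images of both color classes lie in a single reciprocal cluster, and (c) follows from Lemma 1(c). ∎

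*Proof of Theorem 1* If (i) holds, then $\bigvee P_x\preceq\mathcal H_x$, which gives (ii).

Assume (ii). Call a downward closed set $D\subseteq Q$ *saturated* if it contains every $a\in P$ with $a\preceq\bigvee(D\cap P)$. By (ii), each set $\{y:y\le z\}$ is saturated. We enumerate $Q\setminus P$ and define the methods one at a time. Let $S\supseteq P$ be the finite set treated so far, and put $\mathcal J_D=\bigvee_{z\in D\cap S}\mathcal H_z$. We maintain that $y\mapsto\mathcal H_y$ is order preserving on $S$ and that

$$\mathcal H_y\not\preceq\mathcal J_D\quad\text{for every saturated }D\text{ and every }y\in S\setminus D. \tag{1}$$

For $S=P$, this is the definition of saturation.

Let $x$ be the next element. Choose $n'\ge n$ at least as large as the number of nodes of every representer used so far. Consider a saturated $D$ with $x\notin D$. Every $y\in S$ with $y>x$ lies outside $D$, so $\mathcal H_y\not\preceq\mathcal J_D$. Also $\mathcal H^{\mathrm{NR}}\not\preceq\mathcal J_D$, because a strongly connected digraph has only constant maps to a cycle with more nodes. Lemma 2, applied with $n'$, gives a digraph $\gamma_D$ that is merged by all these methods but not by $\mathcal J_D$. We need only one such digraph for each of the finitely many sets $D\cap S$. Define

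$$\mathcal H_x=\bigvee_{z\in S,\ z<x}\mathcal H_z\ \vee\ \bigvee_{D\not\ni x}\mathcal H^{\gamma_D}. \tag{2}$$

By Lemma 1(d), the assignment remains order preserving.

We check (1) for $S\cup\{x\}$. If $x\notin D$, then $\mathcal J_D$ is unchanged, and $\gamma_D$ shows that $\mathcal H_x\not\preceq\mathcal J_D$. If $x\in D$, then $D$ contains every $z<x$, so $\mathcal J_D$ gains only the new digraphs. By Lemma 2(c), it merges no old representer that it did not merge before, so (1) persists.

If $y\not\le z$, apply (1) to $D=\{w:w\le z\}$ once both elements have been treated. This gives $\mathcal H_y\not\preceq\mathcal H_z$, and (i) follows. By (2), each $\mathcal H_x$ is obtained from $\bigvee P_x$ by adding digraphs that satisfy Lemma 2(c), which proves the last assertion. ∎

**Corollary 1** *Let $\mathcal H\prec\mathcal H'$ be structural methods with $\mathcal H$ finitely representable. Every countable partial order embeds into the finitely representable structural methods strictly between them.*

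*Proof* Choose $\omega$ merged by $\mathcal H'$ but not by $\mathcal H$. Apply Theorem 1 to $P=\{\mathcal H,\mathcal H\vee\mathcal H^\omega\}$, placing the given order between these two elements. ∎

So reciprocal clustering has no mildest structural relaxation, and every countable order fits between two consecutive cyclic methods. Theorem 1 also shows that two incomparable finitely representable structural methods never have a greatest lower bound of the same kind, since a new method can be inserted strictly between any candidate and the two.

## 4 Gaps

A *gap* is a pair of structural methods $\mathcal H\prec\mathcal H'$ with no structural method strictly between them. By Corollary 1, the lower method of a gap is never finitely representable. We now show that gaps are plentiful, and that their lower methods are also complicated in a computational sense.

### 4.1 The Witness of a Gap

A *witness* of a gap is a digraph $W$ with the fewest nodes among those merged by $\mathcal H'$ but not by $\mathcal H$. It has at least three nodes, by Lemma 1(b) and (c). A map into $W$ is *crossing* if its image meets two $\mathcal H$-clusters of $W$.

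**Proposition 1** *Let $W$ be a witness of the gap $\mathcal H\prec\mathcal H'$, and let $G$ be merged by $\mathcal H'$.*

*(a) Every crossing map $G\to W$ is onto.*

*(b) $\mathcal H$ merges $G$ if and only if there is no map from $G$ onto $W$.*

*Proof* By Lemma 1(a), the image of a crossing map is merged by $\mathcal H'$ but not by $\mathcal H$. Minimality of $W$ gives (a).

If $\mathcal H$ merges $G$, then no map $G\to W$ is crossing, so none is onto. Otherwise $\mathcal H\prec\mathcal H\vee\mathcal H^G\preceq\mathcal H'$. The join then equals $\mathcal H'$ and merges $W$. Hence some map $G\to W$ is crossing, and it is onto by (a). ∎

Two witnesses of a gap map onto each other, so the witness is unique up to isomorphism.

**Proposition 2** *For any structural methods $\mathcal H_1\prec\mathcal H_2$ there is a gap with $\mathcal H_1\preceq\mathcal H\prec\mathcal H'\preceq\mathcal H_2$. Every finitely representable structural method other than $\mathcal H^{\mathrm R}$ is the upper method of at least one gap, and of only finitely many.*

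*Proof* Let $\Omega$ be a finite collection with $\mathcal H^\Omega\not\preceq\mathcal H_1$, and put $\mathcal H'=\mathcal H_1\vee\mathcal H^\Omega$. Consider the structural methods $\mathcal H$ with $\mathcal H_1\preceq\mathcal H\prec\mathcal H'$. Each fails to merge some member of $\Omega$. The same holds for the join of a chain of them, since merging all of $\Omega$ takes only finitely many representers. Zorn's lemma gives a maximal such method, which forms a gap with $\mathcal H'$.

For the first assertion, let $\Omega$ consist of one digraph merged by $\mathcal H_2$ but not by $\mathcal H_1$. For the second, take $\mathcal H_1=\mathcal H^{\mathrm R}$ and let $\Omega$ represent the given method. The witness of any gap with upper method $\mathcal H^\Omega$ is no larger than the largest member of $\Omega$. It determines the lower method by Proposition 1(b), so there are finitely many such gaps. ∎

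### 4.2 Gaps and Computational Complexity

The *merging problem* of $\mathcal H$ asks whether $\mathcal H$ merges a given digraph. We say that $\mathcal H$ is *in* P, or *in* NC, if deciding whether two given nodes of a digraph share a cluster is in that class. The output ultrametric is then obtained by running through the values of $A_X$. Recall that NC consists of the problems solvable in polylogarithmic parallel time with polynomially many processors [9]. P-hardness refers to logarithmic space reductions.

**Theorem 2** *Let $\mathcal H\prec\mathcal H'$ be a gap of structural methods.*

*(a) The merging problem of $\mathcal H$ is P-hard.*

*(b) If $\mathcal H'$ is in P, then $\mathcal H$ is in P or its merging problem is coNP-complete.*

Fix a gap with witness $W$. The clusters of $W$ will always be its $\mathcal H$-clusters. Let $W^k$ be the digraph on $k$-tuples in which $x\to y$ if $x_i\to y_i$ for all $i$. A *line* of a map $f:W^k\to W$ is a map $W\to W$ obtained by fixing all coordinates but one. By Proposition 1(a), every line is an automorphism of $W$ or has its image in one cluster. If $f$ is crossing, then so is one of its lines, because any two tuples are joined by changing one coordinate at a time.

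Call $W$ *centered* if it has a cluster $A$ such that $V=W\setminus A$ contains no arc between distinct nodes.

**Lemma 3** *Let $f:W^k\to W$ be crossing.*

*(a) If $W$ is not centered, then $f(x)=\sigma(x_i)$ for some index $i$ and some automorphism $\sigma$.*

*(b) If $W$ is centered, then there is a nonempty set $I$ of indices such that $f(x)\in V$ if and only if $x_i\in V$ for all $i\in I$.*

*In both cases, the diagonal $w\mapsto f(w,\dots,w)$ is crossing.*

*Proof* (a) We first show that automorphisms $\sigma,\tau$ must be equal if

$$y\to y'\quad\text{implies}\quad\sigma(y)\to\tau(y'). \tag{3}$$

Put $\rho=\sigma^{-1}\tau$. Then $y\to y'$ implies $y\to\rho(y')$. As $\rho$ has finite order, iteration gives $y\to\rho^{-1}(y')$, that is, $\rho(y)\to y'$. Suppose that $\rho(w)\ne w$. By these two implications, $w\leftrightarrow\rho(w)$, and sending $w$ to $\rho(w)$ while fixing all other nodes is a map. Its image meets every cluster but omits $w$, contrary to Proposition 1(a). Hence $\sigma=\tau$.

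Next, let $g:W^2\to W$ have a crossing row $\sigma=g(x,\cdot)$. We claim that no column $g(\cdot,y)$ is crossing. Otherwise some row and some column are injective, so the columns are pairwise distinct, and so are the rows. Parallel lines indexed by the two ends of an arc satisfy (3). Therefore no arc joins two distinct indices of crossing rows, or of crossing columns. The row indexed by a neighbor $x'\ne x$ of $x$ thus lies in one cluster $A$. Every $y$ with $\sigma(y)\notin A$ then indexes a crossing column. So $\sigma^{-1}(W\setminus A)$ contains no arc between distinct nodes, and neither does $W\setminus A$. This makes $W$ centered, a contradiction.

Since every column lies in one cluster, every row is crossing and is an automorphism. By the first step and the connectedness of $W$, all rows equal $\sigma$. Now start from a crossing line of $f$, in direction $i$, and apply this conclusion to change the other coordinates one at a time. All lines in direction $i$ coincide, which proves (a).

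(b) Clusters are strongly connected, so those inside $V$ are singletons. Moreover $|A|\ge2$. Indeed, if $A=\{a\}$, then strong connectivity would give $a\leftrightarrow v$ for all $v\in V$, and $\mathcal H$ would merge $W$. Hence automorphisms preserve $A$ and $V$. Each line of $f$ therefore preserves $A$ and $V$, or takes values in $A$, or is constant. This has two consequences.

1. Whether $f(x)\in V$ depends only on the *pattern* $\{i:x_i\in V\}$.
2. If $f(x)\in V$ and $x_i\in A$, then the line through $x$ in direction $i$ is constant.

So the family $\mathcal I$ of patterns with value in $V$ is upward closed. Some line is an automorphism, so $\mathcal I$ is nonempty and does not contain $\emptyset$. It remains to show that $\mathcal I$ is closed under intersection.

Let $J,K\in\mathcal I$. Fix $v\in V$, and choose $a,a'\in A$ with $a\to v\to a'$. Define tuples $x,z,y$ by the following table.

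| | $J\cap K$ | $J\setminus K$ | $K\setminus J$ | other indices |
|---|---|---|---|---|
| $x$ | $v$ | $v$ | $a$ | $a$ |
| $z$ | $v$ | $a'$ | $a$ | $a$ |
| $y$ | $v$ | $a'$ | $v$ | $a$ |

Then $x\to z\to y$, and $x,y$ have patterns $J,K$. The second consequence gives $f(x)=f(v,\dots,v)=f(y)$. Thus $f(z)\leftrightarrow f(x)$. The cluster of $f(x)$ is a singleton, so $f(z)=f(x)\in V$ and $J\cap K\in\mathcal I$. We take $I$ to be the least member of $\mathcal I$.

The assertion about the diagonal follows at once from (a) and (b). ∎

For a relation $R\subseteq W^s$, an instance of $\mathrm{CSP}(R)$ is a list of $s$-tuples whose entries are variables or nodes of $W$. The question is whether the variables can be given values in $W$ so that every tuple belongs to $R$. Write the $k=|R|$ members of $R$ as the rows of a table, with columns $c_1,\dots,c_s\in W^k$. Call $R$ *usable* if these columns are distinct and nonconstant, and

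$$(f(c_1),\dots,f(c_s))\in R \tag{4}$$

for every map $f:W^k\to W$ whose diagonal is the identity.

**Lemma 4** *If $R$ is usable, then $\mathrm{CSP}(R)$ reduces in logarithmic space to the complement of the merging problem of $\mathcal H$.*

*Proof* Build a digraph $G$ from $W$ and one copy of $W^k$ for each tuple of the instance. In each copy, rename $(w,\dots,w)$ as the node $w$ of $W$, and rename $c_j$ as the $j$th entry of the tuple. Identify nodes with the same name, and keep all other nodes private to their copy. This takes logarithmic space.

The method $\mathcal H'$ merges $W^k$, since it merges each copy of $W$ obtained by varying one coordinate. The images in $G$ of the copies of $W^k$ all contain $W$, so $\mathcal H'$ merges $G$. By Proposition 1(b), it suffices to prove that the instance is satisfiable if and only if $G$ maps onto $W$.

Given a solution, each tuple becomes a row of the table. Project the corresponding copy of $W^k$ onto the coordinate indexed by that row. These projections agree on identified nodes and extend the identity of $W$, so they define a map from $G$ onto $W$.

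Conversely, let $\phi:G\to W$ be onto. If $\phi|_W$ were not crossing, then by Lemma 3 no copy of $W^k$ would be mapped in a crossing way, and all of $G$ would be sent into one cluster. Hence $\phi|_W$ is an automorphism. After composing with its inverse, we may assume that it is the identity. By (4), the values of $\phi$ on the variables form a solution. ∎

*Proof of Theorem 2* (a) If $W$ is centered, let $V$ be as above. Otherwise let $V$ be any nonempty proper subset of $W$. Put

$$R=\{(x,y,z)\in W^3:\ \text{if }x\in V\text{ and }y\in V\text{, then }z\in V\}.$$

Its columns are distinct and nonconstant. Let $f$ have the identity as its diagonal. Then $f$ is crossing, and in either case of Lemma 3 there is a set $I$ such that $f(x)\in V$ exactly when $x_i\in V$ for all $i\in I$. If $f(c_1),f(c_2)\in V$, then every row indexed by $I$ has its first two entries in $V$, and hence its third. So $f(c_3)\in V$, and $R$ is usable.

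Reading membership in $V$ as truth, $\mathrm{CSP}(R)$ is the satisfiability problem for Horn clauses $x\wedge y\Rightarrow z$ whose entries are variables or truth values. This problem and its complement are P-complete [9], so Lemma 4 proves (a).

(b) Let $E$ be the arc relation of $W$. Its two columns are distinct and nonconstant, and $c_1\to c_2$ in $W^k$, so $E$ is usable. The problem $\mathrm{CSP}(E)$ asks whether a partial assignment of nodes of $W$ to the nodes of a digraph extends to a map. By the theorem of Bulatov [1] and Zhuk [18], the constraint satisfaction problem of any fixed finite relational structure is in P or is NP-complete. We apply this to $W$ with one singleton unary relation for each node.

If $\mathrm{CSP}(E)$ is NP-complete, then the merging problem is coNP-hard by Lemma 4. It lies in coNP because $\mathcal H$ fails to merge $G$ exactly when $\mathcal H'$ fails to merge $G$ or $G$ maps onto $W$.

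If $\mathrm{CSP}(E)$ is in P, we can find a map from a given digraph onto $W$ in polynomial time whenever one exists. To do so, try all choices of one preimage for each node of $W$, and then fix the remaining values one at a time.

To cluster a digraph, start with a single block and apply the following rules for as long as possible.

1. If $\mathcal H'$ does not merge a block, split the block into its $\mathcal H'$-clusters.
2. If $\mathcal H'$ merges a block that maps onto $W$, split the block into the preimages of the clusters of $W$ under one such map.

By Lemma 1(a) and (b), no $\mathcal H$-cluster is ever split. There are fewer splits than nodes, and at the end $\mathcal H$ merges every block by Proposition 1(b). The final blocks are therefore the $\mathcal H$-clusters. ∎

*Remark 2* The table construction in Lemma 4 is classical; see [11]. Chen [7] derived hardness of surjective homomorphism problems when all maps $W^k\to W$ depend on one coordinate. Larose, Martin, and Paulusma [12] established that property for digraphs with loops, on at least three nodes, whose self-maps are all constants or automorphisms. This includes the directed cycles, and Lemma 3(a) extends it to witnesses with larger clusters. The appearance of Horn clauses was suggested by the algebraic study of strong and bidirectional connectivity in [10] and the hardness criteria in [13]. The new point is that the absence of an intermediate clustering method alone forces Lemma 3, including the assertion about the diagonal.

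### 4.3 Predecessors of the Cyclic Methods

Both alternatives of Theorem 2(b) occur below methods with a single representer on three nodes. Let $T$ be the digraph with nodes $a,a',v$ and arcs $a\leftrightarrow a'$ and $a\to v\to a'$. It is $\mathcal C_3$ with one arc made bidirectional.

**Proposition 3** *Let $W$ be $T$ or a cycle $\mathcal C_t$ with $t\ge3$. Let $\mathcal H^W_-$ be represented by all digraphs with at least two nodes that are merged by $\mathcal H^W$ and do not map onto $W$. Then $\mathcal H^W_-$ is the largest structural method strictly below $\mathcal H^W$. If $W=\mathcal C_t$, its merging problem is coNP-complete. If $W=T$, it is in P and its merging problem is P-complete.*

*Proof* The collection contains $\mathcal C_2$, so it is nonempty. Every proper strongly connected subset of $W$ lies in one reciprocal cluster. Hence $\mathcal H^W_-$ has the same clusters on $W$ as $\mathcal H^{\mathrm R}$, and $\mathcal H^W_-\prec\mathcal H^W$.

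A structural method strictly below $\mathcal H^W$ does not merge $W$, so none of its representers maps onto $W$. They all belong to the collection, which proves maximality. Any digraph merged by $\mathcal H^W$ but not by $\mathcal H^W_-$ maps onto $W$, so $W$ is the witness of this gap.

For $W=\mathcal C_t$, the clusters are singletons and $W$ is not centered. By Lemma 3(a), every map $W^k\to W$ whose diagonal is the identity is a projection. The relation $\{(x,y):x\ne y\}$ is therefore usable, and its constraint satisfaction problem contains graph $t$-coloring. Lemma 4 gives coNP-hardness, and membership in coNP follows as before.

For $W=T$, a strongly connected digraph maps onto $T$ if and only if it has a nonempty proper subset $S$ such that no outside node has both an arc into $S$ and an arc from $S$. Indeed, the preimage of $v$ is such a set. Conversely, send $S$ to $v$, the outside nodes with an arc into $S$ to $a$, and the rest to $a'$. To search for $S$, start from each singleton and repeatedly add any node with arcs both into and from the current set. The splitting algorithm above thus runs in polynomial time, and Theorem 2(a) gives P-completeness. ∎

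Each cyclic method of order $t\ge3$ thus has no immediate successor and exactly one immediate predecessor. That predecessor lies strictly above the cyclic method of order $t-1$, by Corollary 1.

**Corollary 2** *The structural methods in P are not densely ordered. The structural methods in NC are densely ordered if and only if $\mathrm{NC}\ne\mathrm P$.*

*Proof* Both methods of the gap $\mathcal H^T_-\prec\mathcal H^T$ are in P. This proves the first assertion, and it shows that density in NC fails if $\mathrm{NC}=\mathrm P$.

Suppose that $\mathrm{NC}\ne\mathrm P$, and let $\mathcal H\prec\mathcal H'$ be in NC. By Theorem 2(a) they do not form a gap, so some structural method lies strictly between them. Choose one of its representers $\omega$ that $\mathcal H$ does not merge. Then $\mathcal H\vee\mathcal H^\omega$ also lies strictly between them. It is in NC, since its clusters are found by computing the $\mathcal H$-clusters, listing the polynomially many maps from $\omega$, and taking connected components. ∎

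## 5 Conclusion

We asked when an admissible, scale preserving, representable method is immediately followed by another such method. A finitely representable method never is, and joins are the only obstruction to placing new finitely representable methods among finitely many given ones. With infinitely many representers, gaps appear in every nontrivial interval, but only above P-hard methods. The immediate predecessors of the cyclic methods of order at least three are coNP-hard, although the cyclic methods themselves can be computed efficiently in parallel.
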